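# An Exponential Price for Continuous Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Perkins and Precup showed that their form of policy iteration converges when the policy improvement operator has a small enough Lipschitz constant. We ask how large the constant must be if one operator is to converge to a good policy on every Markov decision process. With exact evaluation and effective horizon $H=1/(1-\gamma)$, the answer is $\exp(H^{2+o(1)})$. We give an explicit smooth operator with constant $O(e^{8H^2})$ that always converges to a unique, near-optimal policy. We then prove that every operator with this guarantee on large state sets has constant $\exp(\Omega(H^2/\log^2H))$.

## 1 Introduction

Greedy policy improvement is discontinuous in the action values, and this is a known cause of oscillation in reinforcement learning. Continuous action selection is a natural remedy. De Farias and Van Roy [3] showed that it gives approximate value iteration a fixed point. Perkins and Precup [9] obtained convergence for an algorithm that alternates Sarsa evaluation with a Lipschitz continuous improvement operator. Their theorem requires a small Lipschitz constant, depending on the environment, and they leave open the quality of the limit.

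Later convergence results for on-line linear Sarsa also require a small constant [8, 16]. Zhang, Tachet des Combes and Laroche [15] allow any constant, but obtain convergence only to a region. Wagner [14] showed that a broad class of soft-greedy methods cannot, outside a degenerate case, approach an exactly optimal policy. These results do not say what convergence to a *nearly* optimal policy costs.

One might expect the cost to be small, at least when evaluation is exact. Softmax over $n$ actions comes within $\ell$ of the greedy value with a Lipschitz constant of order $(\log n)/\ell$; see [4] for such static tradeoffs. Softmax can give the Bellman equation several solutions [1], but value iteration is repaired by any non-expansive backup [7], such as the mellowmax of Asadi and Littman [1]. Softmax policy iteration also converges if an entropy bonus is added to the evaluation step [5, 11]. All of these repairs, however, concern algorithms other than the one in [9].

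We show that for that algorithm the cost is finite but exponential in the square of the horizon. The lower bound holds for arbitrary operators, including those that treat states differently or consult the values of all states at once. It holds with tabular features, where the greedy operator converges in finitely many steps. We know of no earlier result that bounds the Lipschitz constant from below as a condition for convergence to a good policy.

## 2 Markov Decision Processes and Value Functions

We consider Markov decision processes (MDPs) with $m$ states, $n\ge2$ actions, transition probabilities $p^a_{s,s'}$, expected rewards $r^a_s$, and discount factor $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$.

**Assumption 1** *All expected rewards lie in $[-1,1]$, and every policy induces an irreducible, aperiodic chain on the states.*

A policy $\pi$ chooses action $a$ in state $s$ with probability $\pi(s,a)$. It is $\epsilon$-soft if all these probabilities are at least $\epsilon$. Its value functions are $V^\pi$ and $Q^\pi$, and $V^*$ is the optimal state-value function. The function $Q^\pi$ is the unique fixed point of the monotone operator

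$$(B^\pi Q)(s,a)=r^a_s+\gamma\sum_{s',a'}p^a_{s,s'}\pi(s',a')Q(s',a').$$

For a constant $u$, the inequality $B^\pi Q\le Q+u$ implies $Q^\pi\le Q+Hu$, and likewise with both inequalities reversed [10]. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm.

## 3 Policy Iteration with a Continuous Operator

Following [9], a *policy improvement operator* is any map $\Gamma$ from $\mathbb R^{mn}$ to policies. It has Lipschitz constant $c$ if $\|\Gamma(Q)-\Gamma(Q')\|\le c\|Q-Q'\|$ for all $Q,Q'$. With tabular features and soft policies, Sarsa evaluation converges to $Q^\pi$ [12], so the algorithm of [9] becomes the one in Figure 1.

---

**Inputs:** a policy $\pi_0$ and an operator $\Gamma$.

**for** $i=0,1,2,\ldots$ **do**

- **Policy evaluation:** $Q_i\leftarrow Q^{\pi_i}$.
- **Policy improvement:** $\pi_{i+1}\leftarrow\Gamma(Q_i)$.

---

Figure 1: The Perkins–Precup iteration with exact evaluation.

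A model-free agent must choose $\Gamma$ without knowing the MDP. Given $m$, $n$ and $\gamma$, we call $\Gamma$ *$\ell$-reliable* if the following holds on every MDP satisfying Assumption 1: the policies $\pi_i$ converge to a limit $\pi$ that does not depend on $\pi_0$, and $V^\pi\ge V^*-\ell H$. Thus $\ell$ is the permitted loss per time step.

Our operator averages softmax over many temperatures. For $q\in\mathbb R^n$, let $\sigma_\beta(q)_a=e^{\beta q_a}/\sum_b e^{\beta q_b}$. Put

$$L=8H^2,\qquad \beta_0=\frac{2\log n}{L\ell},\qquad \beta_1=e^L\beta_0,\qquad \epsilon=\frac{\ell}{4nH},$$

and define

$$\bar\sigma(q)=\frac1L\int_{\beta_0}^{\beta_1}\sigma_\beta(q)\,\frac{d\beta}{\beta},\qquad \Gamma(Q)(s,a)=\epsilon+(1-n\epsilon)\,\bar\sigma(Q(s,\cdot))_a. \tag{1}$$

**Theorem 1** *For all $m$, $n$, $\gamma$ and $\ell\in(0,1]$, the operator (1) is $\epsilon$-soft and $\ell$-reliable, and has Lipschitz constant at most $e^{8H^2}(\log n)/\ell$.*

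**Theorem 2** *There are absolute constants $\kappa>0$ and $H_0$ with the following property. Let $H\ge H_0$, $0<\ell\le1/50$, and*

$$c\le\frac{1}{\ell\sqrt n}\exp\left(\frac{\kappa H^2}{\log^2H}\right).$$

*Then, for all sufficiently large $m$, no operator with Lipschitz constant $c$ is $\ell$-reliable.*

For fixed $n$ and $\ell\le1/50$, the best constant that serves all state sets is therefore $\exp(H^{2+o(1)})$. Theorem 2 also limits any guarantee for linear function approximation that covers all linearly independent features, since these include tabular features.

The exponent has a simple explanation. Under greedy improvement, values never fall. Under a continuous operator, an inferior action that becomes less inferior is chosen more often, and this can make a value fall. Suppose that halving an action gap from $2x$ to $x$ moves probability $\Delta$ to the inferior action. Then a rise of size $x$ causes a fall of size $\Delta x$. Such falls can be added along a path of about $H$ states, and then accumulated over about $H$ iterations. When the values recover, they rise by about $\Delta H^2x$ in one iteration, which restarts the process if $\Delta H^2$ is large. Each doubling of the gap can therefore move only about $H^{-2}$ of probability, and about $H^2$ doublings are needed to express a clear preference.

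The theorems have limitations. Theorem 1 assumes exact evaluation. Theorem 2 is a worst-case statement, and its constants are far too weak to be informative at ordinary discount factors. The two exponents differ by a factor of order $\log^2H$.

## 4 Proof of Theorem 1

### 4.1 Approximate Improvement

Let $\eta=2/L=1/(4H^2)$. The next lemma says that little is gained by giving $\bar\sigma$ the wrong action values, and that the gain is at most proportional to their error.

**Lemma 1** *For all $q,q'\in\mathbb R^n$, we have $\bar\sigma(q')\cdot q\le\bar\sigma(q)\cdot q+\eta\|q-q'\|_\infty$. Moreover, $q\mapsto\bar\sigma(q)\cdot q$ is $(1+\eta)$-Lipschitz in the maximum norm.*

**Proof:** The function $\Lambda_\beta(q)=\beta^{-1}\log\sum_ae^{\beta q_a}$ is convex, has gradient $\sigma_\beta$, and is 1-Lipschitz in the maximum norm. Hence $U=L^{-1}\int_{\beta_0}^{\beta_1}\Lambda_\beta\,d\beta/\beta$ is convex and 1-Lipschitz, with gradient $\bar\sigma$. Integrating the identity $\partial_\beta\Lambda_\beta(q)=(\sigma_\beta(q)\cdot q-\Lambda_\beta(q))/\beta$ gives

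$$\bar\sigma(q)\cdot q=U(q)+\Omega(q),\qquad \Omega=(\Lambda_{\beta_1}-\Lambda_{\beta_0})/L.$$

Since $\Omega$ is $\eta$-Lipschitz, the second claim follows. By convexity,

$$U(q)\ge U(q')+\bar\sigma(q')\cdot(q-q')=\bar\sigma(q')\cdot q-\Omega(q').$$

Thus $\bar\sigma(q')\cdot q\le\bar\sigma(q)\cdot q+\Omega(q')-\Omega(q)$, which gives the first claim. $\square$

### 4.2 Convergence Argument

We adapt the error propagation argument of Bertsekas and Tsitsiklis [2, Section 6.2]. Here the errors shrink along with the distance to the fixed point.

**Proof of Theorem 1:** By Lemma 1, the map $Q\mapsto B^{\Gamma(Q)}Q$ is a contraction in the maximum norm, with modulus $\gamma(1+\eta)<1$. Let $Q^\circ$ be its fixed point and let $\pi^\circ=\Gamma(Q^\circ)$, so that $Q^\circ=Q^{\pi^\circ}$. Lemma 1 also gives

$$B^{\Gamma(Q')}Q\le B^{\Gamma(Q)}Q+\eta\|Q-Q'\|_\infty. \tag{2}$$

Let $E_i=\|Q_i-Q^\circ\|_\infty$ and take $i\ge1$. By (2), $B^{\pi_{i+1}}Q^\circ\le Q^\circ+\eta E_i$, and so

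$$Q_{i+1}\le Q^\circ+\eta HE_i.$$

Again by (2), $Q_i=B^{\pi_i}Q_i\le B^{\pi_{i+1}}Q_i+\eta(E_i+E_{i-1})$, and so $Q_{i+1}\ge Q_i-\eta H(E_i+E_{i-1})$. Applying $B^{\pi_{i+1}}$ and using (2) once more,

$$
\begin{aligned}
Q_{i+1}&\ge B^{\pi_{i+1}}Q_i-\gamma\eta H(E_i+E_{i-1})\\
&\ge B^{\pi^\circ}Q_i-\eta E_i-\gamma\eta H(E_i+E_{i-1})\\
&\ge Q^\circ-(\gamma+\eta)E_i-\gamma\eta H(E_i+E_{i-1}).
\end{aligned}
$$

Both $\eta H$ and $\gamma+\eta+2\gamma\eta H$ are at most $1-1/(2H)$. Therefore

$$E_{i+1}\le\left(1-\frac1{2H}\right)\max(E_i,E_{i-1}),$$

and $\pi_i\to\pi^\circ$ from every initial policy.

The difference $\Lambda_\beta(q)-\sigma_\beta(q)\cdot q$ is $1/\beta$ times the entropy of $\sigma_\beta(q)$. Hence $\max_aq_a-\sigma_\beta(q)\cdot q\le(\log n)/\beta$, and averaging gives $\max_aq_a-\bar\sigma(q)\cdot q\le\ell/2$. Since $\|Q^\circ\|_\infty\le H$,

$$\max_aQ^\circ(s,a)-V^{\pi^\circ}(s)\le\ell/2+2Hn\epsilon=\ell.$$

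This bound on the Bellman residual implies $V^*\le V^{\pi^\circ}+\ell H$.

Finally, the Jacobian of $\sigma_\beta$ has norm at most $\beta$. So $\Gamma$ has Lipschitz constant at most $\beta_1/L\le e^L(\log n)/\ell$. $\square$

## 5 Proof of Theorem 2

Fix $n$, $\gamma$, $c$ and $\ell\le1/50$, and suppose that $\ell$-reliable operators with constant $c$ exist for infinitely many $m$. We derive a lower bound on $\bar c=c\sqrt n$. Throughout, $H$ exceeds a sufficiently large absolute constant, and $I=[-1/2,1/2]$.

### 5.1 Reduction to a Single Rule

**Lemma 2** *Let $\Gamma$ be $\ell$-reliable, let $Q\in I^{mn}$, and put $V(s)=\sum_a\Gamma(Q)(s,a)Q(s,a)$. Then $\max_aQ(s,a)-V(s)\le\ell$ for all $s$.*

**Proof:** Choose any positive transition probabilities and set $r^a_s=Q(s,a)-\gamma\sum_{s'}p^a_{s,s'}V(s')$. Assumption 1 holds, and $Q=Q^{\Gamma(Q)}$. So $\Gamma(Q)$ is the limiting policy, and $V^*-V\le\ell H$. Now let the transitions tend to self-loops. Optimal values are continuous in the model, and in the limit $V^*(s)-V(s)=H(\max_aQ(s,a)-V(s))$. $\square$

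From now on, we give actions $2,\ldots,n$ a common value in each state. A state then holds a pair $(y,z)\in I^2$, where $y$ is the value of action 1.

Lemma 9, in the Appendix, provides a $\bar c$-Lipschitz function $\psi:I^2\to[0,1]$ with the following property. For any $N$ and $\tau>0$, one of our operators has $N$ states at which the probability of action 1 is within $\tau$ of $\psi(y,z)$, where $(y,z)$ is that state's own pair. This holds whatever pairs these $N$ states hold, provided the other states are frozen at suitable pairs. By Lemma 2,

$$\psi(0,-4\ell)\ge3/4,\qquad\psi(-4\ell,0)\le1/4. \tag{3}$$

### 5.2 Constructing an MDP from an Orbit

We first design a periodic sequence of action values and then find an MDP that produces it. Let $\mathcal T$ be a finite set of at least two *times*, with a permutation $t\mapsto t^-$ that gives the preceding time. A *profile* is a function $\mathcal T\to\mathbb R$. A *cell* is a pair $(f,g)$ of profiles with values in $I$, called its inputs. Its *output* is the profile

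$$(f\star g)(t)=\psi_tf(t)+(1-\psi_t)g(t),\qquad\psi_t=\psi(f(t^-),g(t^-)).$$

This is the value of a state whose action values follow $f$ and $g$, and whose policy was chosen one iteration earlier.

Rewards can add any constant to a profile. We therefore take convex hulls and interiors in the space $X$ of profiles modulo constants, and say that a profile belongs to a subset of $X$ if its class does. The operation $\star$ is always applied to actual profiles.

**Lemma 3** *There is no finite family of cells for which the zero profile and all the inputs lie in the interior of $\gamma$ times the convex hull of the outputs.*

**Proof:** Suppose there is such a family. Apply Lemma 9 with one state $s$ for each cell $(f_s,g_s)$. Let $Q_t$ hold $(f_s(t),g_s(t))$ at these states and the frozen pairs elsewhere. Put

$$\pi_t=\Gamma(Q_{t^-}),\qquad V_t(s)=\sum_a\pi_t(s,a)Q_t(s,a).$$

At the chosen states, the profile $V_\cdot(s)$ is within $\tau$ of $f_s\star g_s$. Each profile $Q_\cdot(s,a)$ is an input or a constant. So, for small $\tau$ depending only on the family, it lies in the interior of $\gamma$ times the convex hull of all the profiles $V_\cdot(s')$.

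An interior point of the hull of finitely many points is a convex combination of them with all weights positive. Hence there are positive transition probabilities and constants $r^a_s$ such that

$$Q_t(s,a)=r^a_s+\gamma\sum_{s'}p^a_{s,s'}V_t(s')\qquad\text{for all }t,s,a.$$

All values lie in $I$, so $|r^a_s|\le1$ and Assumption 1 holds. In this MDP, $Q_t=Q^{\pi_t}$, so each $\pi_t$ is a periodic point of the iteration. Reliability forces all the $\pi_t$ to coincide. Then every $V_\cdot(s)$ is constant, and their hull has no interior in $X$. This is a contradiction. $\square$

Let $\lambda=\gamma^2$. For a compact convex set $C\subset X$ containing $0$, let $F(C)$ be $\lambda$ times the convex hull of the outputs of all cells with inputs in $C$. This set is again compact and convex and contains $0$. The map $F$ preserves inclusion.

**Lemma 4** *If $0$ is interior to $C$, then $F^k(C)\not\supset C$ for every $k\ge1$.*

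**Proof:** Otherwise the convex hull $C'$ of $C\cup F(C)\cup\cdots\cup F^{k-1}(C)$ satisfies $C'\subset F(C')$. As $0$ is interior to $F(C')$, the set $C'$ lies in the interior of $\gamma^{-1}F(C')$. The latter is $\gamma$ times the hull of the outputs of cells with inputs in $C'$. By compactness, finitely many of these outputs suffice, contrary to Lemma 3. $\square$

### 5.3 Regularity of the Rule

**Lemma 5** *Let $\psi$ be differentiable at an interior point $(y,z)$ of $I^2$, and put $(b_1,b_2)=(y-z)\nabla\psi(y,z)$. Then $|b_1+b_2|\le3/H$ and $|b_1|+|b_2|\le4/\sqrt H$.*

**Proof:** Write $\psi$ for $\psi(y,z)$. For small profiles $u$ and $v$, the output of the cell $(y+u,z+v)$ is, up to a constant,

$$\psi u(t)+(1-\psi)v(t)+b_1u(t^-)+b_2v(t^-)+o(\|u\|+\|v\|).$$

We use three time sets: two fixed points, a 2-cycle, and a 3-cycle. Identify $X$ with $\mathbb R$, $\mathbb R$ and $\mathbb C$ respectively, so that $u\mapsto u(\cdot^-)$ is multiplication by $\omega=1$, $-1$ and $e^{2\pi i/3}$.

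Let $C$ be the ball of radius $\rho$. The linear part above maps $C\times C$ onto the ball of radius $A_\omega\rho$, where

$$A_\omega=|\psi+b_1\omega|+|1-\psi+b_2\omega|.$$

Comparing support functions, $F(C)$ contains the ball of radius $\lambda(A_\omega-o(1))\rho$ as $\rho\to0$. Lemma 4 gives $A_\omega\le1/\lambda\le1+3/H$.

Since $A_{\pm1}\ge1\pm(b_1+b_2)$, the first claim follows. For the 3-cycle, the triangle inequality in the plane gives

$$A_\omega^2\ge\left(1-\tfrac12(b_1+b_2)\right)^2+\tfrac34(|b_1|+|b_2|)^2.$$

Hence $(|b_1|+|b_2|)^2\le12/H+9/H^2\le16/H$. $\square$

A Lipschitz function is differentiable almost everywhere. By Fubini's theorem and continuity, the bounds of Lemma 5 can be integrated along segments in $I^2$ that avoid the diagonal. Moving both coordinates together gives

$$|\psi(y+u,z+u)-\psi(y,z)|\le\frac{3|u|}{H|y-z|}. \tag{4}$$

Moving just one coordinate, without changing the sign of the gap, gives

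$$|\psi(y',z')-\psi(y,z)|\le\frac4{\sqrt H}\left|\log\frac{y'-z'}{y-z}\right|. \tag{5}$$

We now choose the scale of the construction. Let $D(x)=\psi(0,-x)-\psi(-x,0)$. Then $D(x)\le2\bar cx$, and $D(4\ell)\ge1/2$ by (3). Let $J\ge1$ be the first integer with $D(4\ell2^{-J})<1/4$. Since $D(8\ell2^{-J})\ge1/4$,

$$2^J\le64\,\bar c\,\ell. \tag{6}$$

By telescoping, some $x=4\ell2^{-j}$ with $1\le j\le J$ satisfies $D(2x)\ge1/4$ and $D(2x)-D(x)\ge1/(4J)$. Fix this $x$, and note that $x\le1/25$.

Replacing $\psi(y,z)$ by $1-\psi(z,y)$ only exchanges the inputs of each cell. It preserves $F$, $D$, (4) and (5). We may therefore assume that

$$\Delta:=\psi(0,-2x)-\psi(0,-x)\ge\frac1{8J}. \tag{7}$$

Put $\psi_+=\psi(0,-2x)$ and $\psi_-=\psi(-2x,0)$, so that $\psi_+-\psi_-\ge1/4$. Then

$$|\psi(y,z)-\psi_\pm|\le\frac1{100}\qquad\text{if }\ |y|,|z|\le9x\ \text{ and }\ \pm(y-z)\ge xe^{-H^{1/3}}. \tag{8}$$

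To see this, move the smaller coordinate until the gap is $2x$, and then move both coordinates until the larger is $0$. The path stays inside $I^2$. By (5) and (4), $\psi$ changes by $O(H^{-1/6})$ along it.

### 5.4 Simulating Greedy Choices

Set

$$K=\lceil250\log H\rceil,\qquad T=\left\lfloor\frac H{20K}\right\rfloor,\qquad\theta=\frac{7x}T,\qquad\nu=\lambda^{K+2}.$$

Then $\nu^{3T+1}\ge1-2(K+2)(3T+1)/H\ge1/2$. From now on, the times are the integers modulo $T$, with $t^-=t-1$. Let $e_t$ be the indicator profile of time $t$, and define

$$C_0=\operatorname{conv}\{-\theta e_t:t\in\mathcal T\},\qquad C_{l+1}=F(C_l),\qquad G_j=\nu^{-j}C_{jK}.$$

These sets are convex and invariant under time shifts. Every element of $C_l$ has a representative with values in $I$, and $f\star f=f$. Hence $C_{l+1}\supset\lambda C_l$ and $G_{j+1}\supset G_j$.

The set $C_0$ contains every profile $\xi$ with $\|\xi\|_\infty\le\theta/(2T)$: use the weights $1/T-(\xi(t)-\bar\xi)/\theta$, where $\bar\xi$ is the mean of $\xi$. For $l\le(3T+1)K$ we have $C_l\supset C_0/2$, so $C_l$ contains all profiles bounded by $x/H^2$. Since $1-\lambda\ge1/H$, convexity gives, for these $l$,

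$$f\in C_l\ \text{ and }\ \|\xi\|_\infty\le x/H^3\quad\Longrightarrow\quad\lambda f+\xi\in C_l. \tag{9}$$

Call $h$ a *splice* of $f$ and $g$ if, at each time $t$, one of the following holds:

- $f(t-1)\ge g(t-1)$ and $h(t)=f(t)$;
- $g(t-1)\ge f(t-1)$ and $h(t)=g(t)$.

A splice is what a greedy state would output if we could break its ties. We simulate it by a majority vote of $K$ noisy choices, in the spirit of von Neumann [13].

**Lemma 6** *Let $j\le3T$, and let $f,g\in G_j$ satisfy $\|f\|_\infty,\|g\|_\infty\le8x$. Then every splice $h$ of $f$ and $g$ lies in $G_{j+1}$.*

**Proof:** Multiply $f$, $g$ and $h$ by $\nu^j$, and put $l=jK$. Now $f,g\in C_l$, and we must show that $\nu h\in C_{l+K}$.

Let $\chi(t-1)=+1$ if the first alternative above holds at time $t$, and let $\chi(t-1)=-1$ otherwise. Put $f'=\lambda f+xH^{-4}\chi$ and $g'=\lambda g$. These profiles lie in $C_l$ by (9), are bounded by $9x$, and satisfy $\chi(t)(f'(t)-g'(t))\ge xH^{-4}$ for all $t$.

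Let $\rho=(\psi_++\psi_-)/2$. For $0\le i\le K$, define

$$a_{0,i}=(1-H^{-5})\mathbf 1[i\ge\rho K]+H^{-5}\,i/K,\qquad u_{0,i}=a_{0,i}f'+(1-a_{0,i})g'.$$

For $0\le i<K-k$, define $u_{k+1,i}=\lambda(u_{k,i+1}\star u_{k,i})$. Then $u_{k,i}\in C_{l+k}$. At each time,

$$u_{k,i}=\lambda^k\big(a_{k,i}f'+(1-a_{k,i})g'\big),\qquad a_{k+1,i}=\psi_{k,i}\,a_{k,i+1}+(1-\psi_{k,i})\,a_{k,i},$$

where $\psi_{k,i}(t)=\psi(u_{k,i+1}(t-1),u_{k,i}(t-1))$.

We claim that $a_{k,i+1}-a_{k,i}\ge2^{-k}H^{-5}/K$ at all times. This holds for $k=0$. If it holds for $k$, then

$$\chi\cdot(u_{k,i+1}-u_{k,i})\ge\lambda^K2^{-K}H^{-9}x/K\ge xe^{-H^{1/3}}$$

at each time, because $K=O(\log H)$. By (8), every $\psi_{k,i}(t)$ is then within $1/100$ of $\psi_{\chi(t-1)}$. In the identity

$$a_{k+1,i+1}-a_{k+1,i}=\psi_{k,i+1}(a_{k,i+2}-a_{k,i+1})+(1-\psi_{k,i})(a_{k,i+1}-a_{k,i}),$$

the two coefficients thus sum to more than $1/2$. The claim follows by induction.

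Unrolling the recursion, $a_{K,0}(t)$ is the expectation of $a_{0,W}$, where $W$ counts successes in $K$ trials. The conditional success probabilities are all at least $\rho+1/10$ if $\chi(t-1)=1$, and all at most $\rho-1/10$ otherwise. Compare $W$ with a binomial variable. By Hoeffding's inequality [6], it falls on the wrong side of $\rho K$ with probability at most $e^{-K/50}\le H^{-5}$.

So $a_{K,0}(t)$ is within $2H^{-5}$ of $\mathbf 1[\chi(t-1)=1]$, and

$$\|u_{K,0}-\lambda^{K+1}h\|_\infty\le36xH^{-5}+xH^{-4}\le xH^{-3}.$$

By (9), $\lambda^{K+2}h\in C_{l+K}$. $\square$

### 5.5 Amplification Argument

The first amplification turns small falls into a large rise. Its mechanism is that of the chain which shows that the classical error bound for approximate policy iteration is tight [2, Section 6.2].

**Lemma 7** *The set $G_T$ contains every profile $f$ with $f(t)-f(t-1)\ge-\theta$ for all $t$.*

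**Proof:** Let $v_j(t)=-\theta t$ for $0\le t\le j$, and $v_j(t)=0$ for $j<t<T$. Then $v_1=-\theta e_1\in G_0$.

For $j\le T-2$, the profile $g=-\theta j-\theta e_{j+1}$ lies in $G_0$. It satisfies $g\le v_j$, with equality at time $j$. So $v_{j+1}$ is a splice of $v_j$ and $g$, using $g$ only at time $j+1$. All these profiles are bounded by $7x$, and Lemma 6 gives $v_{T-1}\in G_T$ by induction.

The increments of $v_{T-1}$ are $-\theta+T\theta e_0$. Therefore $f$ is, up to a constant, the convex combination of the shifts of $v_{T-1}$ with weights $(f(t)-f(t-1)+\theta)/(T\theta)$. $\square$

The second amplification turns large rises back into falls.

**Lemma 8** $\Delta<14/T^2$.

**Proof:** Suppose not, so that $\Delta x\ge2\theta/T$. Define the profile

$$u[\alpha,w,d](t)=\begin{cases}0&t=0,\\-d&t=1,\\-\alpha t&2\le t\le T-2,\\-w&t=T-1.\end{cases}$$

For $0\le i\le T$, let $\alpha_i=\theta/2-3\theta i/H$ and $d_i=2\theta i/T$. Then $\theta/3\le\alpha_i\le\theta/2$ and $\alpha_i(T-2)\ge2x$. By Lemma 7,

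$$u[\alpha_i,w,0]\in G_T\qquad\text{for all }w\in[0,2x]. \tag{10}$$

We prove by induction that $u[\alpha_i,w,d_i]\in G_{T+2i}$ for all $w\in[0,2x]$. The case $i=0$ is (10). Assume the statement for some $i<T$, and put $j=T+2i$ and $\mu=\nu^j\in[1/2,1]$. Let

$$u=u[\alpha_i,0,d_i],\qquad f=\mu u,\qquad g=\mu\,u[\alpha_i,x/\mu,d_i]-x.$$

Then $(f,g)$ is a cell with inputs in $C_{jK}$. It holds $(0,-2x)$ at time $T-1$ and $(0,-x)$ at time $0$, and $f-g=x$ at every time except $T-1$. Since $\lambda(f\star g)\in C_{jK+1}$, the profile

$$h=\frac{f\star g-(f\star g)(0)}{\mu}$$

lies in $G_{j+1}$. Also $\|h\|_\infty\le\|u\|_\infty+2x/\mu\le8x$.

We have $(f\star g)(0)=-(1-\psi_+)x$. So, for $1\le t\le T-2$,

$$h(t)=u(t)+\frac x\mu\Big(\psi\big(f(t-1),\,f(t-1)-x\big)-\psi_+\Big).$$

At time $1$ this gives $h(1)=-d_i-\Delta x/\mu\le-d_{i+1}$. For $2\le t\le T-2$ we have $|u(t-1)|\le\theta t$. Hence (4) and (7) give

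$$h(t)\le-\alpha_it+\frac{3\theta t}H=-\alpha_{i+1}t.$$

Now fix $w\in[0,2x]$ and let $b=u[\alpha_{i+1},w,0]$. We have shown that $b\ge h$ at times $1,\ldots,T-2$, and $b(0)=h(0)=0$. Consider the profile that equals $h$ at time $1$ and $b$ elsewhere. It is a splice of $b$ and $h$: the tie at time $0$ permits the choice at time $1$, and the order at time $T-1$ is irrelevant because the two profiles agree at time $0$.

By (10) and Lemma 6, $u[\alpha_{i+1},w,-h(1)]\in G_{j+2}$. A convex combination of this profile and $b$ equals $u[\alpha_{i+1},w,d_{i+1}]$. This completes the induction.

In particular, $u[\alpha_T,0,2\theta]\in G_{3T}$. This profile is nonpositive and vanishes at time $0$, so $-2\theta e_1$ is a splice of it and the zero profile. Thus $-2\theta e_1\in G_{3T+1}$. Since $\nu^{3T+1}\ge1/2$, we obtain $-\theta e_1\in C_{(3T+1)K}$. By shift invariance, $C_{(3T+1)K}\supset C_0$, contrary to Lemma 4. $\square$

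**Proof of Theorem 2:** By (7) and Lemma 8, $J>T^2/112$. By (6),

$$c\,\ell\sqrt n\ge2^{T^2/112}/64.$$

For large $H$ we have $T\ge H/(6000\log H)$, so the right side exceeds $\exp(\kappa H^2/\log^2H)$ for a suitable absolute $\kappa>0$. If $c$ obeys the bound in the theorem, reliable operators with constant $c$ can therefore exist for only finitely many $m$. $\square$

The proof uses uniqueness of the limit only for the time set with two fixed points in Lemma 5, in order to bound $b_1+b_2$. If $\Gamma$ is unchanged by adding a constant to all action values of a state, then $b_1+b_2=0$ automatically. For such operators, Theorem 2 holds even when the near-optimal limit is allowed to depend on $\pi_0$.

## 6 Conclusions and Future Work

A single smooth improvement operator can make policy iteration converge to a near-optimal policy on every MDP. The required Lipschitz constant is $\exp(H^{2+o(1)})$. The reason is that the passage from indifference to preference must be spread over about $H^2$ orders of magnitude of the action gap, and the smallest of these scales sets the constant. A small constant, as in [9], thus cannot give both convergence and near-optimality across environments.

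Two questions remain. The factor $\log^2H$ between our exponents comes from the majority vote in Lemma 6, and we do not know whether it can be removed. We also do not know how the price depends on the depth of evaluation. With one backup per improvement, mellowmax converges at every temperature [1], while complete evaluation incurs the exponential price proved here. Locating the transition would show how much evaluation an ordinary smooth action selection rule can tolerate.

## Appendix

For $q=(q_s)_s\in(I^2)^m$, let $\Gamma_s(q)$ be the probability of action 1 in state $s$ when the states hold the pairs $q$, as in Section 5.1. If $\Gamma$ has Lipschitz constant $c$, then $q\mapsto(\Gamma_s(q))_s$ has Lipschitz constant $\bar c=c\sqrt n$.

**Lemma 9** *Suppose we are given operators with constant $c$ for infinitely many $m$. Then there is a $\bar c$-Lipschitz function $\psi:I^2\to[0,1]$ with the following property. For every $N$ and $\tau>0$, one can choose one of the operators, a set $S_0$ of $N$ states, and pairs for the states outside $S_0$, so that*

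$$|\Gamma_s(q)-\psi(q_s)|\le\tau$$

*for all $s\in S_0$ and all assignments of pairs in $I^2$ to $S_0$.*

**Proof:** Fix $N$ and $\tau$. By the Arzelà–Ascoli theorem, the $\bar c$-Lipschitz functions $I^2\to[0,1]$ can be split into finitely many classes of diameter at most $\tau$ in the supremum norm. Let $M$ be $N$ times the number of classes. Choose a finite set $Y\subset I^2$ such that every point of $I^2$ is within $\tau/(\bar c\sqrt M)$ of $Y$.

Draw $q$ uniformly from $Y^m$, and independently draw a uniform set $S_1$ of $M$ states. Let $q^{s'\to y}$ be $q$ with its entry at $s'$ replaced by $y$, and put

$$Z=\sum_{\substack{s,s'\in S_1\\s\ne s'}}\ \sum_{y\in Y}\big|\Gamma_s(q)-\Gamma_s(q^{s'\to y})\big|^2.$$

For fixed $q$, $s'$ and $y$, the squared differences sum to at most $2\bar c^2$ over all states $s$. Hence $\mathbb EZ\le2\bar c^2|Y|M^2/(m-1)$. Fix $S_1$ and the entries outside it so that the average of $Z$ over the $|Y|^M$ assignments to $S_1$ obeys the same bound. Neither $Y$ nor $M$ depends on $m$. So, for large $m$, we have $Z\le(\tau/M)^2$ for every one of these assignments.

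Fix $y_0\in Y$. For $s\in S_1$, let $\psi^s(y)$ be the value of $\Gamma_s$ when $s$ holds $y\in I^2$ and the rest of $S_1$ holds $y_0$. Each $\psi^s$ is $\bar c$-Lipschitz. Changing entries one at a time shows that $|\Gamma_s(q)-\psi^s(q_s)|\le\tau$ for assignments from $Y$. Rounding to $Y$ extends this to all assignments from $I^2$, with bound $3\tau$.

Some class contains $\psi^s$ for $N$ states $s$. Take these as $S_0$, and freeze the rest of $S_1$ at $y_0$. This proves the claim with error $4\tau$ and with a function $\psi$ that depends on $N$ and $\tau$.

Finally, take $\tau=1/N$ and let $N\to\infty$ along a subsequence on which these functions converge uniformly. Since surplus states can be frozen, the limit serves for all $N$ and $\tau$. $\square$
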